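\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Hidden Capacity and Capital Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entrepreneur privately knows the cap on his effort cost, which lies in an interval, and sells a monotone security that must repay investors in expectation whatever his type. When effort cost is relative entropy, or a power divergence of lower index, there is exactly one Pareto optimal menu. Types below a threshold issue debt and equity, with more debt, less equity, and a greater risk of default the higher their capacity. The remaining types issue the same pure debt. For every smooth divergence with unbounded slope at zero, if the project is viable without effort and the lowest capacity is small, all types above an explicit multiple of the lowest issue pure debt.
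\end{abstract}

\section{Introduction}

An entrepreneur who is already working as hard as he can will work no less after selling a small share of his firm. \citet{Clark2024} turns this observation into a theory of outside equity: where moral hazard alone calls for debt, a cap on the entrepreneur's effort cost calls for debt and equity, in proportions set by the cap. His investors know the cap. But a founder's stamina, and the other claims on his time, are things he knows better than they do. What happens to the equity when capacity is hidden?

There is reason to expect it to vanish, since private information is the other classical argument for debt \citep{MyersMajluf1984,NachmanNoe1994}. When effort is one-dimensional and ordered by likelihood ratios, it does vanish (see the Appendix). This paper answers the question for an entrepreneur who can choose any distribution over states, at a cost given by its divergence from a baseline. Both parties are risk-neutral, any monotone limited liability security may be issued, the possible capacities form an interval, and investors must recover their outlay from every type.

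Our first result solves the problem when the cost is relative entropy or a power divergence of lower index. One menu is best for all types at once. The lowest type issues what he would issue if his capacity were known. If this includes equity, the types just above him also issue debt and equity, and their leverage reveals their capacity. Along this range abler entrepreneurs produce more on average and yet default more often. At a finite threshold the outside equity runs out, and all higher types issue the same debt.

Our second result measures the range in which equity survives, and it is not confined to the power family. Suppose the project covers its outlay without effort and the lowest capacity $k_0$ is small. Then every type above a constant multiple of $k_0$ issues pure debt. The constant depends only on the ratio of the outlay to baseline expected output. When that ratio is one half, any constant above $9/4$ will do. In this case capacity explains outside equity only for entrepreneurs whose capacity investors can bound from below to within a constant factor.

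The idea behind the first result is as follows. To deter imitation, an able entrepreneur wants his expected pay to fall quickly when effort is reduced. Under a power divergence the proportional rate of fall depends on the contract through a single number, the probability of zero output that the contract induces. Separating from lower types thus amounts to putting a floor under this probability. Debt and equity produce the most output subject to such a floor.

\section{Framework}

There is a finite set of states $\Omega$ and an \textit{output function} $y:\Omega\to\mathbb{R}$ taking at least three values. The lowest is $0$, the highest is $\bar y$, and the second highest is $\hat y$. An agent (the entrepreneur) needs $I>0$ from a principal (the investors). A \textit{contract} $b$ is the part of output the agent keeps. It must belong to the compact convex set $\B$ of contracts for which $b$ and $y-b$ are nonnegative, nondecreasing functions of output.

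After contracting, the agent privately chooses $p\in\Delta(\Omega)$ at cost
\[
c(p)=\sum_\omega q(\omega)\,f\!\left(\frac{p(\omega)}{q(\omega)}\right),
\]
where the baseline $q$ has full support. We call $c(p)$ his \textit{effort}. Throughout, $c$ is a \textit{smooth divergence}: $f$ is $C^3$ on $(0,\infty)$, with $f''>0$, $f(1)=f'(1)=0$, $f'(0+)=-\infty$, and $f(0)=f(0+)\le\infty$. We choose the unit of money so that $f''(1)=1$.

An agent with \textit{capacity} $k>0$ maximizes $E_p[b]-c(p)$ subject to $c(p)\le k$. Denote the unique maximizer by $p(b,k)$, his utility by $u(b,k)$, and the principal's return by
\[
\pi(b,k)=E_{p(b,k)}[y-b].
\]
All three are continuous by the maximum theorem. The capacity constraint \textit{binds} if removing it would change the agent's choice.

The agent knows his capacity, or \textit{type}. The principal knows only that it lies in an interval $K$, possibly unbounded, with least element $k_0>0$. We assume that $\pi(b,k_0)\ge I$ for some nonzero $b\in\B$. A \textit{menu} $(b_k)_{k\in K}$ of contracts in $\B$ is \textit{feasible} if
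\[
u(b_k,k)\ge u(b_j,k)\quad\text{and}\quad\pi(b_k,k)\ge I\qquad\text{for all }j,k\in K.
\]
A feasible menu is \textit{Pareto optimal} if no feasible menu makes some type better off and no type worse off. This is the Rothschild--Stiglitz--Wilson criterion of \citet{MaskinTirole1992}. It needs no prior over capacities.

\section{Examples}

\subsection{Power divergences}

The \textit{power divergence} of index $\gamma\le1$ has $f''(x)=x^{\gamma-2}$. Index $1$ gives relative entropy, the leading cost in \citet{Hebert2018}. Up to scale, index $1/2$ gives squared Hellinger distance, index $0$ reverse relative entropy, and index $-1$ Neyman's chi-square.

\subsection{Debt and equity}

Write $h_F=\max\{0,y-F\}$. The contract $h_F$ is a \textit{debt contract}, under which the principal holds debt of face value $F$. Under $ah_F$ she also holds a fraction $1-a$ of the equity. We call $ah_F$ \textit{mixed} if $0<a<1$ and $0\le F<\hat y$; this includes \textit{pure equity}, $F=0$. If $F\ge\hat y$, then $ah_F$ pays only at the highest output and is itself a debt contract. So the contracts $ah_F$ with $0<a\le1$ and $0\le F\le\hat y$ are exactly the mixed contracts and the nonzero debt contracts.

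\section{Results}

Let $M(k,F)$ be the maximum of $E_p[h_F]$ subject to $c(p)\le k$, and let $M_k$ be its derivative in $k$. Let $Y(k,F)$ be expected output under the maximizer, which is unique in the range we use.

\begin{theorem}\label{thm:menu}
Let the cost be a power divergence of index $\gamma\le1$. There is exactly one Pareto optimal menu $(b_k)$. In any other feasible menu, every type who receives a different contract is strictly worse off. There is a finite $k^*\ge k_0$, independent of the upper end of $K$, with the following properties.
\begin{enumerate}
\item[(i)] The contract $b_{k_0}$ is the unique maximizer of $u(b,k_0)$ subject to $\pi(b,k_0)\ge I$. Either it is mixed and $k^*>k_0$, or it is a debt contract under which the constraint of type $k_0$ does not bind and $k^*=k_0$. If $I<E_q[y]$ and $k_0$ is small enough, it is pure equity.
\item[(ii)] Each type $k<k^*$ has a mixed contract $a(k)h_{F(k)}$ and exerts effort $k$. His expected pay $W(k)$ satisfies
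\begin{equation}\label{eq:path}
\begin{aligned}
W(k)&=a(k)M(k,F(k))=Y(k,F(k))-I,\\
W'(k)&=a(k)M_k(k,F(k)).
\end{aligned}
\end{equation}
The share $a(k)$, the face value $F(k)$, expected output, and the probability of zero output are continuous and strictly increasing in $k$. The capacity constraint binds for $k_0<k<k^*$.
\item[(iii)] All types $k\ge k^*$ have the same debt contract.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:width}
Let the cost be any smooth divergence, let $I<E_q[y]$, and let
\[
C>\left(1+\frac{I}{2(E_q[y]-I)}\right)^2.
\]
Pareto optimal menus exist. If $k_0$ is small enough, each of them assigns a single debt contract to all types $k>Ck_0$.
\end{theorem}

Section \ref{sec:range} shows that a constant multiple is the right scale: under a power divergence, $k^*/k_0$ also stays bounded away from $1$ as $k_0\to0$.

\section{Proofs}

\subsection{The agent's choice}\label{sec:choice}

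This subsection applies to every smooth divergence. Write $x=p/q$ and $z(p)=\min_\omega x(\omega)$. For nonzero $b\in\B$ define
\[
W_b(e)=\max\{E_p[b]:c(p)\le e\}.
\]
This function is concave and nondecreasing, and $u(b,k)=\max_{e\le k}\{W_b(e)-e\}$. Let $\kappa_b\in(0,\infty]$ be the least cost of a distribution concentrated where $b$ is largest, and put $\kappa=\kappa_y$. Then $\kappa_b\le\kappa$, with equality for mixed and debt contracts.

Let $0<e<\kappa_b$. The constraint $c(p)\le e$ has a Lagrange multiplier $s$, and every multiplier is positive. So the maximizer $p_b(e)$ costs exactly $e$ and is the unique maximizer of $E_p[b]-sc(p)$. It has full support because $f'(0+)=-\infty$. Since $\min b=0$, its first-order condition is
\begin{equation}\label{eq:foc}
f'(x)=f'(z)+b/s,\qquad z=z(p_b(e)).
\end{equation}
In particular $x=z$ wherever $b=0$, so the probability of zero output is $z\,q(y=0)$.

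As $b$ is not constant, \eqref{eq:foc} determines $s$. Hence $W_b$ is differentiable with $W_b'(e)=s$, and both $p_b(e)$ and $s$ are continuous in $(b,e)$. Conversely $s$ determines $p_b(e)$ and therefore $e$, so $W_b'$ is strictly decreasing. Equation \eqref{eq:foc} also shows that $p_b(e)=p_{b'}(e)$ if and only if $b$ and $b'$ are proportional.

An unconstrained agent chooses a full-support distribution other than $q$. His effort $e_b$ therefore lies in $(0,\kappa_b)$, and $W_b'(e_b)=1$. Type $k$ exerts effort $e=\min\{k,e_b\}$, and $u(b,\cdot)$ is concave with derivative $W_b'(e)-1$. His constraint binds exactly when $W_b'(e)>1$.

\begin{lemma}\label{lem:effort}
The number $z(p_b(e))$ is strictly decreasing in $e\in(0,\kappa_b)$. The return $\pi(b,k)$ is nondecreasing in $k$ and at least $E_q[y-b]$.
\end{lemma}

\begin{proof}
Let $e<e'$ have densities $x,x'$ and multipliers $s>s'$. By \eqref{eq:foc}, $f'(x')-f'(x)$ is a nonconstant, nondecreasing function of output. Since $E_q[x'-x]=0$, the difference $x'-x$ is negative at zero output and changes sign once. This gives the first claim and first-order stochastic dominance. The second claim follows because $y-b$ is nondecreasing and $p_b(e)\to q$ as $e\to0$.
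\end{proof}

\subsection{Proof of Theorem \ref{thm:menu}}

The proof has five steps. Steps 1 and 2 compare arbitrary contracts with debt and with mixed contracts. Steps 3 and 4 construct the menu, and Step 5 shows that it is best for every type.

\paragraph{Step 1.}
A power divergence satisfies $xf'(x)=\gamma f(x)+x-1$, so $E_p[f'(x)]=\gamma c(p)$. Taking the expectation of \eqref{eq:foc} under $p_b(e)$ gives
\begin{equation}\label{eq:key}
\frac{W_b(e)}{W_b'(e)}=\gamma e-f'\bigl(z(p_b(e))\bigr).
\end{equation}
Thus at a given effort, $W_b'/W_b$ is a strictly increasing function of $z$ alone.

\begin{lemma}\label{lem:cross}
Let $d$ be a nonzero debt contract, let $b\in\B\setminus\{0,d\}$, and let $0<e<\kappa_b$. If $W_b(e)=W_d(e)$, then $W_b'(e)<W_d'(e)$. Consequently, if $W_b(e)\le W_d(e)$, then $W_b<W_d$ on $(e,\kappa_b)$.
\end{lemma}

\begin{proof}
Let $w$ be the common value, $x_b,x_d$ the densities, and $s_b,s_d$ the multipliers. Suppose $s_b\ge s_d$. By \eqref{eq:foc} and \eqref{eq:key},
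\[
f'(x_d)-f'(x_b)=\frac{d}{s_d}-\frac{b}{s_b}-w\left(\frac1{s_d}-\frac1{s_b}\right).
\]
The right side is nonpositive where $d=0$. It is nondecreasing where $d>0$, because there $d$ has slope one and $b$ has slope at most one. So $x_d-x_b$ is nonpositive up to some output and positive above it. It has mean zero under $q$ and $f'(x_b)$ is nondecreasing, so $E_q[f'(x_b)(x_d-x_b)]\ge0$. Both distributions cost $e$, so strict convexity of $f$ forces $x_d=x_b$. Then $b$ and $d$ are proportional with equal expected pay, which contradicts $b\ne d$. The last claim holds because $W_d-W_b$ has a positive derivative at each of its zeros.
\end{proof}

\paragraph{Step 2.}
For $0<e<\kappa$ and $0\le F\le\hat y$, write
\[
z(e,F)=z(p_{h_F}(e)),\qquad g(e,F)=\frac{M(e,F)}{M_k(e,F)}=\gamma e-f'(z(e,F)).
\]
Let $P(F)=E_q[\max\{0,F-y\}]$, which is strictly increasing with $P(0)=0$. Every distribution $p$ of finite cost satisfies
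\begin{equation}\label{eq:support}
E_p[y]-Y(e,F)\le M_k(e,F)\,\bigl(c(p)-e\bigr)-P(F)\,\bigl(z(p)-z(e,F)\bigr),
\end{equation}
with equality only if $p=p_{h_F}(e)$. To see this, write $y=F+h_F-\max\{0,F-y\}$. The distribution $p_{h_F}(e)$ uniquely maximizes $E_p[h_F]-M_k(e,F)c(p)$, which gives the first term and the equality case. The expectation of $\max\{0,F-y\}$ is at least $z(p)P(F)$ under $p$, and by \eqref{eq:foc} it equals $z(e,F)P(F)$ under $p_{h_F}(e)$. This gives the second term.

\begin{lemma}\label{lem:mono}
On $[0,\hat y]$, $z(e,\cdot)$ is strictly increasing, and $g(e,\cdot)$ and $Y(e,\cdot)$ are strictly decreasing.
\end{lemma}

\begin{proof}
For $F<F'$ the contracts $h_F$ and $h_{F'}$ are not proportional, as their values at $\hat y$ and $\bar y$ show. Put $\delta=z(e,F')-z(e,F)$. Applying \eqref{eq:support} at $F$ and at $F'$ gives
\[
P(F)\,\delta<Y(e,F)-Y(e,F')<P(F')\,\delta .
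\]
Hence $\delta>0$, and the claims follow.
\end{proof}

\begin{lemma}\label{lem:replace}
Let $b\in\B$ be neither mixed nor debt, and let $0<e<\kappa_b$. There is a contract $b'=ah_F\in\B$ with $W_{b'}(e)=W_b(e)$, $W_{b'}'(e)\ge W_b'(e)$, and $Y(e,F)>E_{p_b(e)}[y]$.
\end{lemma}

\begin{proof}
By continuity some debt contract $d$ has $W_d(e)=W_b(e)$. Write $d=a_dh_{F_d}$ with $a_d\le1$ and $F_d\le\hat y$, and let $z=z(p_b(e))$. Lemma \ref{lem:cross} and \eqref{eq:key} give $z<z(e,F_d)$. If $z\le z(e,0)$, take $F=0$. Otherwise take $F\in(0,F_d)$ with $z(e,F)=z$. Set $a=W_b(e)/M(e,F)\le a_d$. Since $z(e,F)\ge z$, the slopes are ordered as claimed by \eqref{eq:key}. At $p=p_b(e)$ the right side of \eqref{eq:support} is zero, and the inequality is strict because $b$ is not proportional to $h_F$.
\end{proof}

\paragraph{Step 3.}
We now build the separating part of the menu.

\begin{lemma}\label{lem:path}
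Suppose that type $\ell$ exerts effort $\ell$ under a mixed contract $b_\ell$, and that $\pi(b_\ell,\ell)=I$. Then there are $k^*\in(\ell,\kappa)$ and a continuous path of contracts $b_k=a(k)h_{F(k)}$, $k\in[\ell,k^*]$, starting at $b_\ell$ and satisfying \eqref{eq:path}, such that:
\begin{enumerate}
\item[(a)] $b_k$ is mixed for $k<k^*$, and $b_{k^*}$ is a debt contract;
\item[(b)] $a(k)$, $F(k)$, and $z(k,F(k))$ are strictly increasing, and $W'(k)>1$ for $k>\ell$;
\item[(c)] $\pi(b_k,k)=I$ and $u(b_j,k)\le u(b_k,k)=W(k)-k$ for all $j,k\in[\ell,k^*]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(k,w)$ be the $F\in[0,\hat y]$ that minimizes $|Y(k,F)-w-I|$. By Lemma \ref{lem:mono} it is well defined, continuous, and nonincreasing in $w$. Consider
\[
(\log W)'=\frac{1}{g(k,\Phi(k,W))},\qquad W(\ell)=W_{b_\ell}(\ell).
\]
The right side is continuous, nonincreasing in $W$, and bounded for $k$ in compact subsets of $[\ell,\kappa)$. So there is a unique $C^1$ solution on $[\ell,\kappa)$. Put
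\[
F(k)=\Phi(k,W(k)),\qquad a(k)=\frac{W(k)}{M(k,F(k))},
\]
and write $z(k)$, $g(k)$, and $m(k)$ for $z$, $g$, and $M_k$ at $(k,F(k))$. Then $W'=am$. Let $k^*>\ell$ be the first $k$ at which $a(k)=1$ or $F(k)=\hat y$, with $k^*=\kappa$ if there is none.

\textit{The principal breaks even.} For $k<k^*$ we have $Y(k,F(k))\le W(k)+I$, with equality if $F(k)>0$. Suppose equality holds at some $k<k^*$, as it does at $\ell$. For $k'$ slightly above $k$, apply \eqref{eq:support} at $(k',F(k'))$ to the distribution $p_{b_k}(k)$:
\begin{align*}
P(F(k'))\,\bigl(z(k')-z(k)\bigr)&\ge m(k')(k'-k)-\bigl(W(k')-W(k)\bigr)\\
&=(k'-k)\bigl[(1-a(k))\,m(k)+o(1)\bigr]>0 .
\end{align*}
So $F(k')>0$, equality holds at $k'$, and $z(k')>z(k)$. By continuity, equality holds throughout $[\ell,k^*)$ and $z(k)$ is strictly increasing there. Since $z(k,F)$ falls with $k$ and rises with $F$ (Lemmas \ref{lem:effort} and \ref{lem:mono}), $F(k)$ is strictly increasing too.

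\textit{The constraint binds.} Let $U(k)=W(k)-k$ and
\[
R(k)=g(k)-k=(\gamma-1)k-f'(z(k)).
\]
Because $\gamma\le1$, $R$ is strictly decreasing on $[\ell,k^*)$. We have $U'=(U-R)/g$, and $U(\ell)\ge R(\ell)$ because $W'(\ell)=W_{b_\ell}'(\ell)\ge1$. So $U-R(\ell)$ starts nonnegative and has derivative at least $(U-R(\ell))/g$, and therefore stays nonnegative. Hence $U>R$ and $W'>1$ for $k>\ell$.

It follows that $k\le e_{b_k}$ on $[\ell,k^*)$. Unconstrained effort is continuous on the compact set $\B$ and everywhere less than $\kappa$, so $k^*<\kappa$. This proves (a). The conclusions above extend to $k^*$ by continuity, including $U(k^*)\ge R(\ell)>R(k^*)$. Type $k$ exerts effort $k$ under $b_k$, so $u(b_k,k)=U(k)$ and $\pi(b_k,k)=I$.

\textit{No type imitates another.} For distinct $j,e\in[\ell,k^*]$, Lemma \ref{lem:mono} and the monotonicity of $F$ give
\begin{equation}\label{eq:ic}
\log W(e)-\log W_{b_j}(e)=\int_j^e\left(\frac1{g(r,F(r))}-\frac1{g(r,F(j))}\right)dr>0 .
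\end{equation}
Under $b_j$, type $k$ chooses an effort $e\in[\min\{j,k\},k]$. So $u(b_j,k)\le U(e)\le U(k)$. Finally, if $j<e$ and $a(e)\le a(j)$, then $b_e\le b_j$ and $W(e)\le W_{b_j}(e)$, contrary to \eqref{eq:ic}. So $a$ is strictly increasing.
\end{proof}

\paragraph{Step 4.}
The path starts from the contract for a known capacity.

\begin{lemma}\label{lem:known}
The problem of maximizing $u(b,k_0)$ subject to $\pi(b,k_0)\ge I$ has a unique solution, and it returns exactly $I$. It is either a debt contract or a mixed contract that induces effort $k_0$. Unless it is pure equity, the capacity constraint does not bind.
\end{lemma}

\begin{proof}
Solutions exist by compactness. They are nonzero, since every nonzero contract gives positive utility. Let $U_0$ be the value. No $b'\in\B$ has both $u(b',k_0)\ge U_0$ and $\pi(b',k_0)>I$, for then $(1-\varepsilon)b'+\varepsilon y$ would satisfy the constraint and do strictly better. In particular every solution returns exactly $I$.

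Let $b$ be a solution and $e$ the effort it induces. No $b'\in\B$ has $W_{b'}(e)=W_b(e)$, $W_{b'}'(e)\ge1$, and higher expected output at effort $e$. Indeed, type $k_0$ would exert at least $e$ under $b'$, obtain at least $U_0$, and by Lemma \ref{lem:effort} return more than $I$. Lemma \ref{lem:replace} therefore gives $b=ah_F$ with $F\le\hat y$. If $F>0$ and $W_b'(e)>1$, we obtain such a $b'$ from Lemma \ref{lem:mono} by lowering $F$ slightly and lowering $a$ to keep expected pay fixed. So either the constraint does not bind or $F=0$. In the latter case $a<1$, because $I>0$.

If $b$ is mixed and $e<k_0$, apply Lemma \ref{lem:path} with $\ell=e$. For $k$ slightly above $e$ we get $u(b_k,k_0)\ge W(k)-k>U_0$ and $\pi(b_k,k_0)\ge I$, a contradiction. So mixed solutions induce effort $k_0$.

It remains to prove uniqueness. Distinct debt contracts give distinct utilities. So suppose $b$ is a mixed solution and $b'$ is any solution. If $b'$ induces effort $e<k_0$, it is a debt contract and $W_b(e)\le U_0+e=W_{b'}(e)$. Lemma \ref{lem:cross} then gives $W_{b'}(k_0)-k_0>U_0$, which is impossible. So both contracts induce effort $k_0$, expected pay $U_0+k_0$, and expected output $U_0+k_0+I$. By Lemma \ref{lem:mono} they have the same $F$, and hence the same $a$.
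\end{proof}

If the solution is a debt contract, let $k^*=k_0$. If it is mixed, apply Lemma \ref{lem:path} with $\ell=k_0$. In both cases give every type above $k^*$ the debt contract $d=b_{k^*}$, and restrict the menu to $K$. This menu has properties (i)--(iii), apart from the last sentence of (i), which we now check.

Let $I<E_q[y]$ and put $a=1-I/W_y(k_0)\ge1-I/E_q[y]$. By \eqref{eq:foc}, $W_y'(e)\to\infty$ as $e\to0$, so $aW_y'(k_0)\ge1$ for small $k_0$. Then $\pi(ay,k_0)=I$ and $u(ay,k_0)=u(y,k_0)-I$. This is optimal, because every contract satisfies
\begin{equation}\label{eq:surplus}
u(b,k)+\pi(b,k)\le u(y,k).
\end{equation}

\paragraph{Step 5.}
We first show that for $k>k^*$ and $b\in\B\setminus\{d\}$,
\begin{equation}\label{eq:top}
u(b,k^*)\le u(d,k^*)\quad\Longrightarrow\quad u(b,k)\le u(d,k),
\end{equation}
and that the conclusion is strict if $\pi(b,k)\ge I$. This is clear for $b=0$. Otherwise let $e^*$ be the effort of type $k^*$ under $d$, and $e$ the effort of type $k$ under $b$. If $e>e^*$, the hypothesis gives $W_b(e^*)\le W_d(e^*)$, so Lemma \ref{lem:cross} gives $u(b,k)<W_d(e)-e\le u(d,k)$. If $e\le e^*$, types $k$ and $k^*$ behave alike under $b$, and
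\[
u(b,k)=u(b,k^*)\le u(d,k^*)\le u(d,k).
\]
When $k^*>k_0$ the second inequality is strict, since $W_d'(k^*)>1$. When $k^*=k_0$ and $\pi(b,k)\ge I$ the first is strict, by the uniqueness in Lemma \ref{lem:known}.

Our menu is feasible by \eqref{eq:top}, Lemma \ref{lem:effort}, and Lemma \ref{lem:path}(c). Let $(\tilde b_k)$ be any feasible menu. The comparison for type $k_0$ is Lemma \ref{lem:known}. Suppose $k^*>k_0$, and put
\[
\tilde W(k)=k+u(\tilde b_k,k)=k+\max_{j\in K}u(\tilde b_j,k).
\]
Each $u(b,\cdot)$ is concave and nondecreasing on $(0,\infty)$ with values in $[0,\bar y]$, so its slope on $K$ is at most $\bar y/k_0$. Thus $\tilde W$ is Lipschitz.

Take an interior point $k$ of $K\cap[k_0,k^*]$ at which $\tilde W$ is differentiable and $\tilde W(k)>W(k)$. The function $j\mapsto j+u(\tilde b_k,j)$ touches $\tilde W$ from below at $k$. So $\tilde W'(k)=s$, where $s\ge1$ is the slope of $W_{\tilde b_k}$ at the effort type $k$ chooses. If $s=1$, then $\tilde W'/\tilde W\le W'/W$ at $k$, because $W'\ge1$. If $s>1$, type $k$ chooses a distribution $\tilde p$ with cost $k$ and expected pay $\tilde W(k)$, so
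\[
E_{\tilde p}[y]\ge\tilde W(k)+I>Y(k,F(k)).
\]
Now \eqref{eq:support} gives $z(\tilde p)<z(k,F(k))$, and \eqref{eq:key} again gives $\tilde W'/\tilde W\le W'/W$. So $\log\tilde W-\log W$ is absolutely continuous, is nonpositive at $k_0$, and has nonpositive derivative almost everywhere that it is positive. Hence $\tilde W\le W$ on $K\cap[k_0,k^*]$.

Suppose $\tilde W(k)=W(k)$ at some $k\in(k_0,k^*]$. Then $j\mapsto j+u(\tilde b_k,j)$ lies weakly below $W$ on $[k_0,k]$ and meets it at $k$, so $s\ge W'(k)>1$. Thus $\tilde p$ costs $k$, and \eqref{eq:key} gives $z(\tilde p)\ge z(k,F(k))$. Since $E_{\tilde p}[y]\ge Y(k,F(k))$, equality holds in \eqref{eq:support}. So $\tilde b_k$ is proportional to $b_k$. Their expected pay is the same, so $\tilde b_k=b_k$.

Finally, whether or not $k^*>k_0$, each type $k>k^*$ has $u(\tilde b_k,k^*)\le u(\tilde b_{k^*},k^*)\le u(d,k^*)$. By \eqref{eq:top}, he is strictly worse off unless $\tilde b_k=d$. \hfill$\Box$

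\subsection{Proof of Theorem \ref{thm:width}}

Identity \eqref{eq:key} is no longer available. Step 1 proves a substitute for Lemma \ref{lem:cross} at small capacities, and Step 2 applies it.

\paragraph{Step 1.}
Let $N=E_q[y]-I$ and $\B_N=\{b\in\B:\max b\ge N\}$, a compact convex set of nonconstant contracts. All estimates below are uniform on $\B_N$, and $\asymp$ means that the ratio of the two sides lies between positive constants.

For $t\in[0,1]$, let $x$ be the density of the maximizer of $tE_p[b]-c(p)$. Then $f'(x)-tb$ is constant across states. By the implicit function theorem $x$ is $C^2$ in $(b,t)$, and by compactness $x\asymp1$. Moreover $\partial_tx=(b-\beta)/f''(x)$, where the constant $\beta$ makes $E_q[\partial_tx]=0$. The cost therefore has derivative
\[
E_q[f'(x)\,\partial_tx]=t\,E_q\bigl[(b-\beta)^2/f''(x)\bigr]\asymp t.
\]
Type $k$ chooses the density with the largest $t\le1$ whose cost is at most $k$. So $t\asymp\min\{1,\sqrt k\}$, and $\partial_kt\asymp1/\sqrt k$ for small $k$. Let $\sigma$ and $\operatorname{Cov}$ denote standard deviation and covariance under $q$. Since $x=1+t(b-E_q[b])+O(t^2)$ and the cost is $t^2\sigma(b)^2/2+O(t^3)$,
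\begin{equation}\label{eq:expand}
\frac{p(b,k)}{q}=1+\sqrt{2k}\;\frac{b-E_q[b]}{\sigma(b)}+O(k)\qquad\text{as }k\to0.
\end{equation}

\begin{lemma}\label{lem:small}
There is $\varepsilon>0$ such that, for distinct $b,d\in\B_N$ with $d$ a debt contract, if $k\le\varepsilon$ and $u(b,k)\le u(d,k)$, then $u(b,k')<u(d,k')$ for all $k'>k$.
\end{lemma}

\begin{proof}
Number the output levels in increasing order. A superscript $i$ denotes the value at level $i$, and $\Delta^i$ the increment from level $i$ to level $i+1$. The density $x(b,k)$ chosen by type $k$ satisfies $\Delta^ix=\psi^i(b,k)\,\Delta^ib$, where
\[
\psi^i=t\Big/\int_0^1f''(x^i+r\Delta^ix)\,dr\asymp\min\{1,\sqrt k\}.
\]
For small $k$ we have $\partial_k\log\psi^i\asymp1/k$, while $\partial_k\log x^i=O(1/\sqrt k)$. Integrating, there is $\varepsilon_1\in(0,1)$ such that
\begin{equation}\label{eq:ratio}
\frac{\psi^i(b',k')}{\psi^i(b',k)}>\frac{x^i(b'',k')}{x^i(b'',k)}\qquad\text{for all $i$ and all }b',b''\in\B_N
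\end{equation}
whenever $k<k'\le\varepsilon_1$. If $k\le\varepsilon<\varepsilon_1<k'$, the left side is at least a constant multiple of $\sqrt{\varepsilon_1/\varepsilon}$ and the right side is bounded. So for $\varepsilon$ small, \eqref{eq:ratio} holds for all $k\le\varepsilon$ and $k'>k$.

Let $\bar x(k)=\int_0^1x(b+\theta(d-b),k)\,d\theta$. By the envelope theorem,
\[
u(d,k)-u(b,k)=E_q[\bar x(k)(d-b)].
\]
Let $\Lambda=\bar x(k')/\bar x(k)$. Each $\Lambda^i$ is a weighted average of ratios on the right of \eqref{eq:ratio}, so $\Delta^i\bar x(k')\ge\Lambda^i\,\Delta^i\bar x(k)$, strictly if $\Delta^id>0$. Equivalently, $\Lambda^{i+1}\ge\Lambda^i$, strictly if $\Delta^id>0$.

The hypotheses imply that $d-b$ is positive somewhere. It is nonpositive where $d=0$ and nondecreasing where $d>0$. So it is positive exactly at the levels above some $i$, and $\Delta^id>0$. Therefore
\[
u(d,k')-u(b,k')=E_q[\Lambda\,\bar x(k)(d-b)]>\Lambda^iE_q[\bar x(k)(d-b)]\ge0.\qedhere
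\]
\end{proof}

\paragraph{Step 2.}
Let $d^\circ=h_{F^\circ}$ be the debt contract with $E_q[y-d^\circ]=I$. By Lemma \ref{lem:effort}, giving $d^\circ$ to every type is feasible, and it yields each at least $N$. Let $V(k)\ge N$ be the supremum of the utility of type $k$ over feasible menus. For each $k$, take a limit point of his contracts along a maximizing sequence of menus. By continuity this contract returns at least $I$ from type $k$, gives him $V(k)$, and gives each type $j$ at most $V(j)$. These contracts form a feasible menu. So Pareto optimal menus exist, and each gives every type $V(k)$ and uses only contracts in $\B_N$.

Let $(b_k)$ be Pareto optimal and put $j=Ck_0$, with $k_0$ so small that $j\le\varepsilon$. We may assume $j\in K$. Let $d\in\B_N$ be the debt contract with $u(d,j)=V(j)$. No type $k<j$ strictly prefers $d$ to $b_k$, for otherwise $u(d,k)>u(b_j,k)$ and Lemma \ref{lem:small} gives $u(d,j)>V(j)$. Each type $k>j$ has $u(b_k,j)\le u(d,j)$, so by the same lemma either $b_k=d$ or he strictly prefers $d$. If $\pi(d,j)\ge I$, then moving all types above $j$ to $d$ gives a feasible menu, and Pareto optimality implies that they already have $d$.

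It remains to show that $\pi(d,j)\ge I$ for small $k_0$. Suppose this fails along a sequence $k_0\to0$. Since $u(d,k_0)\le V(k_0)$, inequality \eqref{eq:surplus} gives
\[
\pi(d,Ck_0)<I\le u(y,k_0)-u(d,k_0).
\]
By \eqref{eq:expand}, up to errors $O(k_0)$, the two outer terms are
\[
E_q[y-d]+\sqrt{2Ck_0}\,\frac{\operatorname{Cov}(y-d,d)}{\sigma(d)}
\quad\text{and}\quad
E_q[y-d]+\sqrt{2k_0}\,\bigl(\sigma(y)-\sigma(d)\bigr).
\]
So $E_q[y-d]\to I$ and $d\to d^\circ$. Write $v=y-d^\circ=\min\{y,F^\circ\}$. Comparing the terms of order $\sqrt{k_0}$,
\begin{align*}
\sqrt C\,\operatorname{Cov}(v,d^\circ)&\le\sigma(d^\circ)\bigl(\sigma(y)-\sigma(d^\circ)\bigr)\\
&\le\tfrac12\bigl(\sigma(y)^2-\sigma(d^\circ)^2\bigr)=\operatorname{Cov}(v,d^\circ)+\tfrac12\sigma(v)^2 .
\end{align*}
Since $v=F^\circ$ wherever $d^\circ>0$, we have $\operatorname{Cov}(v,d^\circ)=(F^\circ-I)N$. This is positive because $v$ has mean $I$ and vanishes at zero output. Since $0\le v\le F^\circ$, we have $\sigma(v)^2\le(F^\circ-I)I$. Thus $\sqrt C\le1+I/(2N)$, contrary to the choice of $C$. \hfill$\Box$

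\section{Application to Capital Structure}

In this section the cost is a power divergence of index $\gamma\le1$. If capacity is too large ever to be exhausted, Lemma \ref{lem:known} makes debt the unique optimum, which is the premise of Clark's application. If capacity is known and limited, the lemma gives the order of financing he describes: no debt is issued as long as the capacity constraint binds.

Hiding capacity upsets this order. A type $k\in(k_0,k^*)$ sells
\[
y-b_k=\min\{y,F(k)\}+(1-a(k))\max\{0,y-F(k)\},
\]
with $F(k)>0$ although his constraint binds. He would choose the same distribution if he kept only the share $a(k)/W'(k)$, so he retains more equity than is needed to motivate him. By Lemma \ref{lem:known} he is strictly worse off than if his capacity were known.

The loss takes the form of risk-shifting. The probability that type $k<k^*$ defaults is $z(k,F(k))\,q(y<F(k))$, which is strictly increasing in $k$. Under a fixed contract $ah_F$, by contrast, more capacity never raises the probability of default (Lemma \ref{lem:effort}). Abler entrepreneurs fail more often because of the securities they issue to show that they are abler.

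\subsection{Signalling}

Suppose the agent proposes one contract, and the principal accepts if she expects a return of at least $I$. For every prior on $K$, the menu of Theorem \ref{thm:menu} is a perfect Bayesian equilibrium outcome. Let the principal attribute any unexpected proposal to type $k_0$. If she accepts it, then by Lemma \ref{lem:effort} giving it to all types is a feasible menu, so no type gains by proposing it. Any separating equilibrium in pure strategies that finances every type is also a feasible menu. Hence, when $K\subseteq[k_0,k^*]$, ours is the least-cost separating equilibrium among all contracts in $\B$.

\subsection{The Range of Equity}\label{sec:range}

Let $I<E_q[y]$ and let $\rho$ be the correlation of $y$ and $d^\circ$ under $q$. Then $0<\rho<1$, because $0<F^\circ<\bar y$ and output takes at least three values. We have
\[
\frac1{\rho^2}\le\liminf_{k_0\to0}\frac{k^*}{k_0}\le\limsup_{k_0\to0}\frac{k^*}{k_0}\le\left(1+\frac{I}{2(E_q[y]-I)}\right)^2 .
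\]
The upper bound is Theorem \ref{thm:width} with $K=[k_0,\infty)$. It implies $k^*\to0$, and so $b_{k^*}\to d^\circ$ because $\pi(b_{k^*},k^*)=I$. By \eqref{eq:expand}, expected output exceeds $E_q[y]$ by $\sqrt{2k_0}\,\sigma(y)(1+o(1))$ at type $k_0$, who issues pure equity, and by $\sqrt{2k^*}\,\rho\,\sigma(y)(1+o(1))$ at type $k^*$. Expected output rises from one to the other, which gives the lower bound.

\section{Discussion}

The capacity constraint and its link to outside equity come from \citet{Clark2024}; \citet{ClarkReggiani2021} use the same constraint in a model of information acquisition. In both papers the principal knows the capacity. Our proofs do not use their scaling theorem.

The closest work on the moral hazard side is \citet{Hebert2018}. With symmetric information and no capacity constraint, he shows that debt is optimal under relative entropy and that mixtures of debt and equity are optimal under other power divergences. He also shows that the variance of a security governs its approximate welfare loss. Inequality \eqref{eq:support} and the expansion \eqref{eq:expand} follow those ideas. \citet{BiaisCasamatta1999} obtain debt and equity from effort and risk-shifting combined, and \citet{Krahmer2025} studies security design under other flexible costs, both with symmetric information.

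On the private information side, \citet{NachmanNoe1994} give conditions under which all types pool on debt. That the claim left over after debt is the steepest monotone claim is familiar from \citet{Innes1990} and \citet{DKS2005}, where the family of distributions is given in advance. Lemmas \ref{lem:cross} and \ref{lem:small} are counterparts for an agent who reshapes the distribution to suit each security. Leverage and retained equity serve as signals in \citet{Ross1977} and \citet{LelandPyle1977}, and \citet{DarroughStoughton1986} combine hidden information with hidden effort. The idea that risk-shifting can be the cost of signalling with debt is in \citet{John1987}. These four papers work with given families of securities, whereas here the family is derived. Describing least-cost separation by a differential equation follows \citet{Riley1979}.

Two recent papers have related information structures. \citet{Liu2025} adds adverse selection to flexible moral hazard, with a profit-maximizing principal and private costs that depend on one moment of output. \citet{GanLi2026} screen an agent whose feasible set is private, and who can understate it but not overstate it. Our agent can do both, and it is overstatement that shapes the menu.

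\section{Conclusion}

Under power divergences of index at most one, outside equity survives hidden capacity exactly when the lowest type would issue it under full information. It is then issued by an interval of low types, whose leverage reveals their capacity. Under any smooth divergence, when the project is viable without effort and the lowest capacity is small, equity is confined to types within a constant factor of the lowest.

We have not determined the best constant in Theorem \ref{thm:width}, nor the securities that low types issue outside the power family. Gaps in the set of types, and menus in which some types subsidize others, are also left for future work.

\appendix
\section{Appendix: One-Dimensional Effort}

The agent's freedom to shape the distribution is essential to the survival of equity. Suppose instead, as in \citet{Innes1990}, that he chooses an effort $e\le k$ at cost $e$, breaking ties upward. Effort yields a full-support distribution $p(\cdot|e)$, continuous in $e$, and $p(\cdot|e')/p(\cdot|e)$ is a nondecreasing function of output for $e'>e$. Then every feasible menu is weakly dominated, type by type, by a single debt contract that is itself a feasible menu.

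For a debt contract $d$ and any $b\in\B$, the difference $d-b$ is nonpositive up to some output and positive above it. So for $e'>e$ there is $\lambda>0$ with $E_{e'}[d-b]\ge\lambda E_e[d-b]$. Take a feasible menu, let $e_0$ be the effort of type $k_0$, and choose $d$ with $E_{e_0}[d]=E_{e_0}[b_{k_0}]$. Lower efforts earn no more under $d$ than under $b_{k_0}$. So under $d$, type $k_0$ chooses some $e_1\ge e_0$ and is no worse off. Every type chooses at least $e_1$, and so returns at least $I$.

Any contract $b$ in the menu has $u(b,k_0)\le u(d,k_0)$. So efforts $e\le e_1$ yield at most $u(d,k_0)$ under $b$. In particular $E_{e_1}[d-b]\ge0$, and hence $E_e[d]\ge E_e[b]$ for all $e\ge e_1$. Every type therefore weakly prefers $d$ to $b$.

\begin{thebibliography}{}

\bibitem[Biais and Casamatta(1999)]{BiaisCasamatta1999}
Biais, B., \& Casamatta, C. (1999). Optimal leverage and aggregate investment. \textit{Journal of Finance}, 54(4):1291--1323.

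\bibitem[Clark(2024)]{Clark2024}
Clark, A. (2024). Capacity constraints in principal-agent problems. arXiv:2412.01760. Manuscript dated May 2017.

\bibitem[Clark and Reggiani(2021)]{ClarkReggiani2021}
Clark, A., \& Reggiani, G. (2021). Contracts for acquiring information. arXiv:2103.03911.

\bibitem[Darrough and Stoughton(1986)]{DarroughStoughton1986}
Darrough, M. N., \& Stoughton, N. M. (1986). Moral hazard and adverse selection: The question of financial structure. \textit{Journal of Finance}, 41(2):501--513.

\bibitem[DeMarzo et~al.(2005)]{DKS2005}
DeMarzo, P. M., Kremer, I., \& Skrzypacz, A. (2005). Bidding with securities: Auctions and security design. \textit{American Economic Review}, 95(4):936--959.

\bibitem[Gan and Li(2026)]{GanLi2026}
Gan, T., \& Li, Y. (2026). Screening for choice sets. arXiv:2601.15580.

\bibitem[H\'ebert(2018)]{Hebert2018}
H\'ebert, B. (2018). Moral hazard and the optimality of debt. \textit{Review of Economic Studies}, 85(4):2214--2252.

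\bibitem[Innes(1990)]{Innes1990}
Innes, R. D. (1990). Limited liability and incentive contracting with ex-ante action choices. \textit{Journal of Economic Theory}, 52:45--67.

\bibitem[John(1987)]{John1987}
John, K. (1987). Risk-shifting incentives and signalling through corporate capital structure. \textit{Journal of Finance}, 42(3):623--641.

\bibitem[Kr\"ahmer(2025)]{Krahmer2025}
Kr\"ahmer, D. (2025). Security design with flexible moral hazard and limited liability. Working paper, Universit\"at Bonn.

\bibitem[Leland and Pyle(1977)]{LelandPyle1977}
Leland, H. E., \& Pyle, D. H. (1977). Informational asymmetries, financial structure, and financial intermediation. \textit{Journal of Finance}, 32(2):371--387.

\bibitem[Liu(2025)]{Liu2025}
Liu, S. (2025). Flexible moral hazard problems with adverse selection. arXiv:2506.23954.

\bibitem[Maskin and Tirole(1992)]{MaskinTirole1992}
Maskin, E., \& Tirole, J. (1992). The principal-agent relationship with an informed principal, II: Common values. \textit{Econometrica}, 60(1):1--42.

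\bibitem[Myers and Majluf(1984)]{MyersMajluf1984}
Myers, S. C., \& Majluf, N. S. (1984). Corporate financing and investment decisions when firms have information that investors do not have. \textit{Journal of Financial Economics}, 13(2):187--221.

\bibitem[Nachman and Noe(1994)]{NachmanNoe1994}
Nachman, D. C., \& Noe, T. H. (1994). Optimal design of securities under asymmetric information. \textit{Review of Financial Studies}, 7(1):1--44.

\bibitem[Riley(1979)]{Riley1979}
Riley, J. G. (1979). Informational equilibrium. \textit{Econometrica}, 47(2):331--359.

\bibitem[Ross(1977)]{Ross1977}
Ross, S. A. (1977). The determination of financial structure: The incentive-signalling approach. \textit{Bell Journal of Economics}, 8(1):23--40.

\end{thebibliography}
\end{document}
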